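\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Analysis of First-Order Value Iteration for Robust MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Markov Decision Processes (MDPs) with $s$-rectangular uncertainty can be solved by FOM-VI, an algorithm of Grand-Cl\'ement and Kroer that alternates epochs of primal-dual steps with approximate Bellman updates. Their main theorem bounds the duality gap after $T$ steps by $O(T^{-q/(q+1)})$ when epoch $\ell$ has length $\ell^q$. We give a short, self-contained proof of this theorem. We bound the gap of each epoch separately and combine the epochs by convexity, so that no primal-dual inequality is ever carried across a change of payoff matrix. The proof gives explicit constants, applies to arbitrary norms, and does not need warm starts. For $S$ states and $A$ actions, it improves the factor $AS$ in the Euclidean rate to $\sqrt{AS}$. With geometric epoch lengths it gives the rate $O(1/T)$.
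\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns discounted robust MDPs with $S$ states, $A$ actions and discount factor $\lambda$ \citep{Iyengar,Nilim,Kuhn}. A decision maker selects a policy, and an adversary selects the transition kernel from an uncertainty set. When this set is a product over states, the optimal value vector $v^*$ is the fixed point of a Bellman operator, and evaluating this operator amounts to solving one zero-sum game per state.

The FOM-VI algorithm of \citet{GK} combines Value Iteration (VI) with a first-order method (FOM) for these games. Epoch $\ell$ takes $\ell^q$ primal-dual steps and then updates the value vector. The output is a polynomially weighted average of all $T$ iterates. The main result of \citet[Theorem 3.1]{GK} is that the duality gap of this output, in each of the games defined by $v^*$, is
\begin{equation}\label{eq:GK}
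O\left( C R_X R_Y\left(\frac{\Theta_X}{\tau}+\frac{\Theta_Y}{\sigma}\right)\left(\frac{\lambda^{T^{1/(q+1)}}}{T^{1/(q+1)}}+\frac{1}{T^{q/(q+1)}}\right)\right).
\end{equation}
Here $\tau,\sigma$ are the step sizes, $\Theta_X,\Theta_Y$ are the Bregman diameters of the two strategy sets, and $R_X,R_Y$ are the largest norms of their elements. The constant $C$ is $1$ for $\ell_1$ norms and $\sqrt S$ for $\ell_2$ norms.

The original proof telescopes the primal-dual inequality over the whole run. This uses warm starts, and it requires a bound on the jump of the potential at every change of payoff matrix, hence a separate recursion for the differences of consecutive value vectors. Five error terms result, and each is estimated in turn with the help of two lemmas on sums.

We make the following contributions.

\medskip\noindent\textbf{A Short Proof.} We show that the average of an epoch of length $T_\ell$ already has gap $O(1/T_\ell)$ at $v^*$. That epoch has weight $O(T_\ell/T)$ in the output. Since the gap is convex, each epoch contributes $O(1/T)$, and there are $O(T^{1/(q+1)})$ epochs. Besides convexity, we use only the primal-dual rate for a fixed game and the usual error recursion of approximate VI. Both also occur as steps in the original proof, and we prove both here. Our observation is that the rest of that proof can be dropped.

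\medskip\noindent\textbf{Sharper Rates.} We obtain \eqref{eq:GK} without the factor $CR_XR_Y$, for any norms, and with any starting point in each epoch. The same argument covers geometric epoch lengths. These attain the rate $O(1/T)$, which \eqref{eq:GK} only approaches as $q\to\infty$.

\medskip\noindent\textbf{An $\ell_1$ Setup of Finite Diameter.} For $\ell_1$ norms, \citet{GK} apply \eqref{eq:GK} to the entropy. Its Bregman diameter on the simplex is infinite, so this application needs a correction (Remark~\ref{rem:entropy}). We recover the announced $\ell_1$ rate by shifting the entropy.

\medskip\noindent\textbf{Related work.} The closest results, and the origins of our tools, are as follows.

\medskip\noindent\textbf{First-order methods for robust MDPs.} \citet{GKW} extend FOM-VI to Wasserstein ambiguity sets. Their bound, stated for $q=2$, also assumes warm starts and contains the factor $R_XR_Y$. We know of no analysis of FOM-VI outside these two papers. \citet{WS} prove an $O(1/T)$ rate for a different method, which solves a convex formulation of entropy-regularized, $(s,a)$-rectangular problems.

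\medskip\noindent\textbf{Approximate value iteration.} The propagation of errors through a contraction is classical; see \citet{BT} for MDPs and \citet{Perolat} for zero-sum Markov games. \citet{Cen} run a FOM inside VI for regularized Markov games, and \citet{HoPPI} use geometrically decreasing tolerances in robust policy iteration.

\medskip\noindent\textbf{Primal-dual methods.} The rate for a fixed game is due to \citet{CP}, and its weighted form to \citet{GKG}. Our derivation of it views a primal-dual step as a proximal point step, following \citet{HY} and, for Bregman divergences, \citet{Valkonen}. The shifted entropy appears in \citet{Nemirovski}; see also \citet{KKB}.

\medskip\noindent\textbf{Specialized Bellman updates.} For many uncertainty sets, \citet{Ho22,Ho26} evaluate the Bellman operator in time polylogarithmic in the inverse accuracy. Our aim is to simplify the analysis of FOM-VI, and we claim no improvement over those algorithms.

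\section{Preliminaries on Robust MDPs}\label{sec:prelim}
\textbf{Notation.} Let $\Delta(d)$ be the probability simplex in $\R^d$. The costs are $c_{sa}\ge0$ and the discount factor is $\lambda\in(0,1)$. A policy is an element $x$ of $\Pi=\Delta(A)^S$. A kernel is an element $y$ of $\PP=\prod_s\PP_s$, where each $\PP_s\subseteq\Delta(S)^A$ is nonempty, compact and convex. This includes ellipsoidal and Kullback-Leibler (KL) uncertainty sets. We write $z=(x,y)$ and $Z=\Pi\times\PP$.

\medskip\noindent\textbf{Value Iteration.} For $v\in\R^S$ and a state $s$, let
\[
F^{x,y}(v)_s=\sum_{a=1}^A x_{sa}\left(c_{sa}+\lambda\, y_{sa}^\top v\right),\qquad
F(v)_s=\min_{x_s\in\Delta(A)}\ \max_{y_s\in\PP_s}F^{x,y}(v)_s .
\]
The Bellman operator $F$ is a contraction (Lemma~\ref{lem:gap}). Its fixed point $v^*$ is the optimal value vector of the robust MDP \citep{Kuhn}.

\medskip\noindent\textbf{Duality gap.} The gap of $z\in Z$ at the value vector $v$ is
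\[
G(z,v)=\max_s\left\{\max_{y'_s\in\PP_s}F^{x,y'}(v)_s-\min_{x'_s\in\Delta(A)}F^{x',y}(v)_s\right\}.
\]
Thus \eqref{eq:GK} is a bound on $G(z,v^*)$, where $z$ is the output of FOM-VI. We need three elementary properties, which are checked in Appendix~\ref{app:gap}.

\begin{lemma}\label{lem:gap}
Let $z\in Z$ and $v,w\in\R^S$.
\begin{enumerate}
\item[(i)] The function $G(\cdot,v)$ is convex on $Z$.
\item[(ii)] $\|F(v)-F(w)\|_\infty\le\lambda\|v-w\|_\infty$ and $|G(z,v)-G(z,w)|\le2\lambda\|v-w\|_\infty$.
\item[(iii)] $\|F^{z}(v)-F(v)\|_\infty\le G(z,v)$.
\end{enumerate}
\end{lemma}

\section{Convergence of First-Order Value Iteration}\label{sec:fom}
We first describe the primal-dual method for a fixed value vector. We then state the algorithm and its rate, and specialize the rate to two proximal setups.

\subsection{Primal-Dual Setup}
For $v\in\R^S$, define the linear map $K[v]:\R^A\to\R^{A\times S}$ by $(K[v]u)_{as'}=\lambda u_av_{s'}$. Then
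\[
F^{x,y}(v)_s=\langle c_s,x_s\rangle+\langle K[v]x_s,y_s\rangle .
\]
Fix norms $\|\cdot\|_X$ on $\R^A$ and $\|\cdot\|_Y$ on $\R^{A\times S}$. Fix differentiable functions $\psi_X$ and $\psi_Y$ that are $1$-strongly convex for these norms on $\Delta(A)$ and on each $\PP_s$, respectively. The Bregman divergence of $\psi_X$ is
\[
D_X(u,u')=\psi_X(u)-\psi_X(u')-\langle\nabla\psi_X(u'),u-u'\rangle\ \ge\ \tfrac12\|u-u'\|_X^2,
\]
and $D_Y$ is that of $\psi_Y$. Let $\Theta_X$ bound $D_X$ on $\Delta(A)\times\Delta(A)$, and let $\Theta_Y$ bound $D_Y$ on every $\PP_s\times\PP_s$. For step sizes $\tau,\sigma>0$, set
\[
\Omega=2\left(\frac{\Theta_X}{\tau}+\frac{\Theta_Y}{\sigma}\right).
\]

With $K=K[v]$, a step of the Primal-Dual Algorithm (PDA) at $v$ maps $z^{t-1}$ to $z^t$ as follows. For every state $s$,
\begin{equation}\label{eq:pda}
\begin{aligned}
x^t_s&=\argmin_{x_s\in\Delta(A)}\ \langle c_s+K^\top y_s^{t-1},x_s\rangle+\tau^{-1}D_X(x_s,x_s^{t-1}),\\
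y^t_s&=\argmax_{y_s\in\PP_s}\ \langle K(2x_s^t-x_s^{t-1}),y_s\rangle-\sigma^{-1}D_Y(y_s,y_s^{t-1}).
\end{aligned}
\end{equation}
The step-size condition at $v$ is
\begin{equation}\label{eq:step}
\tau\sigma L(v)^2\le1,\qquad\text{where}\quad L(v)=\sup_{\|u\|_X\le1,\ \|w\|_Y\le1}\langle K[v]u,w\rangle .
\end{equation}
The next proposition is the standard rate of PDA \citep{CP,GKG}, for an arbitrary block of time indices. Appendix~\ref{app:pda} contains a full proof.

\begin{proposition}\label{prop:pda}
Suppose that \eqref{eq:step} holds at $v$. Let $m\ge0$ and $n\ge1$ be integers and let $p\ge0$. From any $z^m\in Z$, generate $z^{m+1},\dots,z^{m+n}$ by PDA steps at $v$. Then the average $\hat z$ of these $n$ points, with weight $t^p$ on $z^t$, satisfies
\[
G(\hat z,v)\le\frac{(p+1)\,\Omega}{n}.
\]
\end{proposition}

\subsection{The FOM-VI Algorithm and Its Rate}
Algorithm~\ref{alg} restates the method of \citet{GK}.\footnote{We follow their description of the method: epoch $\ell$ produces and averages exactly $T_\ell$ new iterates. We also write out the cost $c_s$ in the gradient of the $x$-player, as in \citet{GKW}.} We write $t_0=0$, $t_\ell=T_1+\dots+T_\ell$ and $T=t_k$.

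\begin{algorithm}[ht]
\caption{First-Order Method Value Iteration (FOM-VI).}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input} Epoch lengths $T_1,\dots,T_k$, weights $\omega_t=t^p$, step sizes $\tau,\sigma$.
\State \textbf{Initialize} $v^1=0$ and any $z^0\in Z$.
\For{$\ell=1,\dots,k$}
\For{$t=t_{\ell-1}+1,\dots,t_\ell$}
\State Compute $z^t$ from $z^{t-1}$ by the PDA step \eqref{eq:pda} at $v^\ell$.
\EndFor
\State Let $\hat z^\ell$ be the $\omega$-weighted average of $z^{t_{\ell-1}+1},\dots,z^{t_\ell}$.
\State Set $v^{\ell+1}=F^{\hat z^\ell}(v^\ell)$.
\EndFor
\State \textbf{Output} The $\omega$-weighted average $\bar z^T$ of $z^1,\dots,z^T$.
\end{algorithmic}
\end{algorithm}

Our main result is the following bound, which we prove in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $p\ge0$, $q\in\N$ and $T_\ell=\ell^q$, and suppose that \eqref{eq:step} holds at $v^1,\dots,v^k$. Let $M=\sum_{i\ge1}\lambda^{i-1}i^q$. Then the output of Algorithm~\ref{alg} satisfies
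\begin{equation}\label{eq:main}
G(\bar z^T,v^*)\le2(p+1)M\left(\frac{\lambda\|v^*\|_\infty}{T}+\frac{2(p+1)\,\Omega}{T^{q/(q+1)}}\right).
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} implies \eqref{eq:GK}. The constant $M$ is finite and depends only on $\lambda$ and $q$. The second term of \eqref{eq:main} dominates the first once $T^{1/(q+1)}\ge\lambda\|v^*\|_\infty/\Omega$, which holds for every $T$ with the step sizes of Section~\ref{sec:setups}. The gap is therefore $O(\Omega\,T^{-q/(q+1)})$. Finally, $CR_XR_Y\ge1$, since $R_X=1$ for both norms, $R_Y=A$ for the $\ell_1$ norm, and $R_Y\ge\sqrt{A/S}$ for the $\ell_2$ norm.

\begin{remark}\label{rem:restart}
The proof uses PDA only through Proposition~\ref{prop:pda}, once per epoch. So \eqref{eq:main} remains true if each epoch starts from an arbitrary point of $Z$. The weights $t^p$ are those analyzed by \citet{GK}. The same proof covers any positive nondecreasing weights with $t\omega_t\le\kappa(\omega_1+\dots+\omega_t)$ for all $t$, with $\kappa$ in place of $p+1$.
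\end{remark}

\subsection{Proximal setups for Algorithm~\ref{alg}}\label{sec:setups}
Let $V=\max_{s,a}c_{sa}/(1-\lambda)$, and assume that $V>0$ and $A,S\ge2$. For each setup we list valid values of $\Theta_X$ and $\Theta_Y$, and a common upper bound $L$ on all $L(v^\ell)$. They hold for every choice of the sets $\PP_s$, and are verified in Appendix~\ref{app:complexity}.

\medskip\noindent\textbf{The $\ell_2$ setup.} Both norms are Euclidean, and both $\psi_X$ and $\psi_Y$ are $\frac12\|\cdot\|_2^2$. We may take
\[
\Theta_X=1,\qquad\Theta_Y=A,\qquad L=\lambda V\sqrt S .
\]

\noindent\textbf{The $\ell_1$ setup.} Both norms are $\ell_1$ norms. On $\Delta(d)$, define the shifted entropy
\[
E_d(u)=2\sum_{i=1}^d(u_i+1/d)\log(u_i+1/d),
\]
and let $\psi_X=E_A$ and $\psi_Y(y_s)=A\sum_aE_S(y_{sa})$. We may take
\[
\Theta_X=4\log(A+1),\qquad\Theta_Y=4A^2\log(S+1),\qquad L=\lambda V .
\]

In both setups we choose
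\begin{equation}\label{eq:choice}
\tau=\frac1L\sqrt{\frac{\Theta_X}{\Theta_Y}},\qquad\sigma=\frac1L\sqrt{\frac{\Theta_Y}{\Theta_X}}.
\end{equation}
Then \eqref{eq:step} holds in every epoch, and $\Omega=4L\sqrt{\Theta_X\Theta_Y}\ge\lambda V\ge\lambda\|v^*\|_\infty$.

\begin{remark}\label{rem:entropy}
\citet{GK} use the unshifted entropy, with the values $\Theta_X=\log A$ and $\Theta_Y=A^2\log S$. These values bound the divergence from the minimizers of $\psi_X$ and $\psi_Y$. However, \eqref{eq:GK} is stated and proved for the largest divergence between two points, which is infinite on $\Delta(A)$. In fact, with the unshifted entropy Algorithm~\ref{alg} has no convergence rate that is uniform in $z^0$. The values $\log A$ and $A^2\log S$ do become valid if $p=0$ and each epoch restarts from the minimizers. Both claims are proved in Appendix~\ref{app:complexity}. We do not settle whether the warm-started method with unshifted entropy has the same rate with a constant that depends on $z^0$.
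\end{remark}

\subsection{Complexity of Algorithm~\ref{alg}}
Substituting these constants gives the dependence on the size of the instance. The details are in Appendix~\ref{app:complexity}.

\begin{theorem}\label{thm:complexity}
Use the step sizes \eqref{eq:choice}, and let $p\ge0$, $q\in\N$ and $T_\ell=\ell^q$. Then $G(\bar z^T,v^*)$ is
\begin{itemize}
\item $O\big(A\sqrt{\log(A)\log(S)}\;T^{-q/(q+1)}\big)$ in the $\ell_1$ setup,
\item $O\big(\sqrt{AS}\;T^{-q/(q+1)}\big)$ in the $\ell_2$ setup.
\end{itemize}
If instead $p\ge1$ and $T_\ell=\lceil\rho^{\ell-1}\rceil$ with $1<\rho<1/\lambda$, then both bounds hold with $T^{-1}$ in place of $T^{-q/(q+1)}$. The hidden constants depend only on $\lambda$, $V$, $p$, and $q$ or $\rho$.
\end{theorem}

The corresponding factors in \citet[Theorem 3.5]{GK} are $A^2\sqrt{\log(S)/\log(A)}$ and $AS$. Ours are smaller by $A/\log A$ and $\sqrt{AS}$, respectively.

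\medskip\noindent\textbf{Arithmetic operations.} Like \eqref{eq:GK}, our theorems concern exact proximal steps. To count operations, \citet{GK} treat steps computed to accuracy $\epsilon$ as exact. In the $\ell_2$ setup, with $\log A\le S$, they charge $O(AS^2\log(S)\log(\epsilon^{-1}))$ operations per PDA step for ellipsoidal sets and $O(AS^2\log^2(\epsilon^{-1}))$ for KL sets. Under the same convention, geometric epochs reach gap $\epsilon$ in
\[
O\left(A^{1.5}S^{2.5}\log(S)\log(\epsilon^{-1})\,\epsilon^{-1}\right)\qquad\text{and}\qquad O\left(A^{1.5}S^{2.5}\log^2(\epsilon^{-1})\,\epsilon^{-1}\right)
\]
operations, respectively. Their headline count is $O(A^2S^3\log(S)\log(\epsilon^{-1})\epsilon^{-1})$, obtained in the limit $q\to\infty$. None of our proofs uses these per-step costs.

\begin{thebibliography}{99}

\bibitem[Bertsekas and Tsitsiklis(1996)]{BT}
D.~P. Bertsekas and J.~N. Tsitsiklis. \emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.

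\bibitem[Cen et~al.(2021)]{Cen}
S.~Cen, Y.~Wei, and Y.~Chi. Fast policy extragradient methods for competitive games with entropy regularization. In \emph{NeurIPS}, 2021.

\bibitem[Chambolle and Pock(2016)]{CP}
A.~Chambolle and T.~Pock. On the ergodic convergence rates of a first-order primal-dual algorithm. \emph{Mathematical Programming}, 159:253--287, 2016.

\bibitem[Gao et~al.(2021)]{GKG}
Y.~Gao, C.~Kroer, and D.~Goldfarb. Increasing iterate averaging for solving saddle-point problems. In \emph{AAAI}, 2021. arXiv:1903.10646.

\bibitem[Grand-Cl\'ement and Kroer(2021a)]{GK}
J.~Grand-Cl\'ement and C.~Kroer. Scalable first-order methods for robust MDPs. In \emph{AAAI}, 2021. Theorem numbers refer to arXiv:2005.05434.

\bibitem[Grand-Cl\'ement and Kroer(2021b)]{GKW}
J.~Grand-Cl\'ement and C.~Kroer. First-order methods for Wasserstein distributionally robust MDP. In \emph{ICML}, 2021. arXiv:2009.06790.

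\bibitem[He and Yuan(2012)]{HY}
B.~He and X.~Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. \emph{SIAM Journal on Imaging Sciences}, 5(1):119--149, 2012.

\bibitem[Ho et~al.(2021)]{HoPPI}
C.~P. Ho, M.~Petrik, and W.~Wiesemann. Partial policy iteration for $L_1$-robust Markov decision processes. \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Ho et~al.(2022)]{Ho22}
C.~P. Ho, M.~Petrik, and W.~Wiesemann. Robust $\phi$-divergence MDPs. In \emph{NeurIPS}, 2022. arXiv:2205.14202.

\bibitem[Ho et~al.(2026)]{Ho26}
C.~P. Ho, M.~Petrik, and W.~Wiesemann. Efficient algorithms for robust Markov decision processes with $s$-rectangular ambiguity sets. arXiv:2602.05591, 2026.

\bibitem[Iyengar(2005)]{Iyengar}
G.~Iyengar. Robust dynamic programming. \emph{Mathematics of Operations Research}, 30(2):257--280, 2005.

\bibitem[Krichene et~al.(2015)]{KKB}
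W.~Krichene, S.~Krichene, and A.~Bayen. Efficient Bregman projections onto the simplex. In \emph{IEEE Conference on Decision and Control}, 2015.

\bibitem[Nemirovski(2004)]{Nemirovski}
A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM Journal on Optimization}, 15(1):229--251, 2004.

\bibitem[Nilim and El~Ghaoui(2005)]{Nilim}
A.~Nilim and L.~El~Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. \emph{Operations Research}, 53(5):780--798, 2005.

\bibitem[P\'erolat et~al.(2015)]{Perolat}
J.~P\'erolat, B.~Scherrer, B.~Piot, and O.~Pietquin. Approximate dynamic programming for two-player zero-sum Markov games. In \emph{ICML}, 2015.

\bibitem[Valkonen(2021)]{Valkonen}
T.~Valkonen. First-order primal-dual methods for nonsmooth non-convex optimisation. In \emph{Handbook of Mathematical Models and Algorithms in Computer Vision and Imaging}. Springer, 2021.

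\bibitem[Wiesemann et~al.(2013)]{Kuhn}
W.~Wiesemann, D.~Kuhn, and B.~Rustem. Robust Markov decision processes. \emph{Mathematics of Operations Research}, 38(1):153--183, 2013.

\bibitem[Wolter and Sutter(2026)]{WS}
A.~F. Wolter and T.~Sutter. A centered convex $Q$-formulation and primal-dual first-order methods for robust MDPs. arXiv:2612.36835, 2026.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}
(i) The function $G(\cdot,v)$ is the maximum, over $s,x',y'$, of the affine functions $(x,y)\mapsto F^{x,y'}(v)_s-F^{x',y}(v)_s$.

\smallskip\noindent
(ii) Since $\sum_ax_{sa}y_{sa}$ is a probability vector, each map $v\mapsto F^{x,y}(v)_s$ is $\lambda$-Lipschitz for $\|\cdot\|_\infty$. A difference of two such maps is $2\lambda$-Lipschitz. Maxima and minima preserve Lipschitz constants.

\smallskip\noindent
(iii) Both $F^{x,y}(v)_s$ and $F(v)_s$ lie between $\min_{x'}F^{x',y}(v)_s$ and $\max_{y'}F^{x,y'}(v)_s$. These two numbers differ by at most $G(z,v)$. \qed

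\section{Proof of Proposition~\ref{prop:pda}}\label{app:pda}
Fix a state $s$ and drop it from the notation. Write $K=K[v]$ and $f(x,y)=\langle c,x\rangle+\langle Kx,y\rangle$. The function $h(x,y)=\psi_X(x)/\tau+\psi_Y(y)/\sigma-\langle Kx,y\rangle$ has Bregman divergence
\begin{align*}
H(z,z')&=h(z)-h(z')-\langle\nabla h(z'),z-z'\rangle\\
&=\frac{D_X(x,x')}{\tau}+\frac{D_Y(y,y')}{\sigma}-\langle K(x-x'),y-y'\rangle .
\end{align*}
By \eqref{eq:step}, the AM-GM inequality and strong convexity,
\begin{equation}\label{eq:cross}
|\langle K(x-x'),y-y'\rangle|\le\frac{\|x-x'\|_X^2}{2\tau}+\frac{\|y-y'\|_Y^2}{2\sigma}\le\frac{D_X(x,x')}{\tau}+\frac{D_Y(y,y')}{\sigma}.
\end{equation}
Hence $0\le H\le\Omega$.

\paragraph{One step.} Fix $z=(x,y)\in\Delta(A)\times\PP_s$ and let $H_t=H(z,z^t)$. The optimality conditions for \eqref{eq:pda} are
\begin{align*}
\big\langle c+K^\top y^{t-1}+\tau^{-1}\big(\nabla\psi_X(x^t)-\nabla\psi_X(x^{t-1})\big),\,x-x^t\big\rangle&\ge0,\\
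\big\langle-K(2x^t-x^{t-1})+\sigma^{-1}\big(\nabla\psi_Y(y^t)-\nabla\psi_Y(y^{t-1})\big),\,y-y^t\big\rangle&\ge0.
\end{align*}
With $g^t=(c+K^\top y^t,-Kx^t)$, their sum reads $\langle g^t+\nabla h(z^t)-\nabla h(z^{t-1}),z-z^t\rangle\ge0$. Therefore
\begin{align*}
f(x^t,y)-f(x,y^t)=\langle g^t,z^t-z\rangle&\le\langle\nabla h(z^t)-\nabla h(z^{t-1}),z-z^t\rangle\\
&=H_{t-1}-H_t-H(z^t,z^{t-1})\ \le\ H_{t-1}-H_t .
\end{align*}

\paragraph{Summing the steps.} Let $N=m+n$, $\omega_t=t^p$ and $W=\sum_{t=m+1}^N\omega_t$. Multiply the last inequality by $\omega_t$ and sum by parts. Since $f$ is affine in each argument and the weights are nondecreasing,
\begin{equation}\label{eq:abel}
W\big(f(\hat x,y)-f(x,\hat y)\big)\le\omega_{m+1}H_m+\sum_{t=m+1}^{N-1}(\omega_{t+1}-\omega_t)H_t-\omega_NH_N\le\omega_N\Omega .
\end{equation}
The mean of the last $n$ weights is at least the mean of all $N$ weights. Thus
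\[
\frac Wn\ge\frac1N\sum_{t=1}^Nt^p\ge\frac1N\int_0^Nt^p\,dt=\frac{\omega_N}{p+1}.
\]
Divide \eqref{eq:abel} by $W$, and maximize over $z$ and $s$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $e_\ell=\|v^\ell-v^*\|_\infty$ and $\epsilon_\ell=(p+1)\Omega/T_\ell$. Proposition~\ref{prop:pda} gives $G(\hat z^\ell,v^\ell)\le\epsilon_\ell$. Since $\ell\le j(\ell-j+1)$ for $1\le j\le\ell$, the epoch lengths satisfy
\begin{equation}\label{eq:lengths}
T_\ell\le T_j\,T_{\ell-j+1}\quad(1\le j\le\ell),\qquad\qquad M=\sum_{i\ge1}\lambda^{i-1}T_i<\infty .
\end{equation}

\paragraph{Bounding the gap of one epoch.} By parts (iii) and (ii) of Lemma~\ref{lem:gap},
\[
e_{\ell+1}\le\|F^{\hat z^\ell}(v^\ell)-F(v^\ell)\|_\infty+\|F(v^\ell)-F(v^*)\|_\infty\le\epsilon_\ell+\lambda e_\ell .
\]
Applying part (ii) to $G$ and unrolling this recursion, we get
\[
G(\hat z^\ell,v^*)\le\epsilon_\ell+2\lambda e_\ell\le2\lambda^\ell e_1+2\sum_{j=1}^\ell\lambda^{\ell-j}\epsilon_j\le2\lambda^\ell e_1+2M\epsilon_\ell .
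\]
The last step uses $\epsilon_j\le T_{\ell-j+1}\,\epsilon_\ell$, which follows from \eqref{eq:lengths}.

\paragraph{Averaging the epochs.} The weights in epoch $\ell$ sum to at most $T_\ell\,t_\ell^p$, and all the weights sum to at least $T^{p+1}/(p+1)$. So $\bar z^T$ is a convex combination of $\hat z^1,\dots,\hat z^k$ in which $\hat z^\ell$ has coefficient at most $(p+1)(t_\ell/T)^p\,T_\ell/T$. By Lemma~\ref{lem:gap}(i) and $t_\ell\le T$,
\begin{equation}\label{eq:general}
\begin{aligned}
G(\bar z^T,v^*)&\le\frac{2(p+1)}{T}\sum_{\ell=1}^k\Big(\frac{t_\ell}{T}\Big)^p\big(\lambda^\ell T_\ell\,e_1+MT_\ell\,\epsilon_\ell\big)\\
&\le\frac{2(p+1)M}{T}\left(\lambda e_1+(p+1)\,\Omega\sum_{\ell=1}^k\Big(\frac{t_\ell}{T}\Big)^p\right).
\end{aligned}
\end{equation}
The last sum is at most $k$. Also $k\le2T^{1/(q+1)}$, because $T\ge k^{q+1}/(q+1)\ge(k/2)^{q+1}$. As $e_1=\|v^*\|_\infty$, this proves \eqref{eq:main}. \qed

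\section{Details on Theorem~\ref{thm:complexity} and Remark~\ref{rem:entropy}}\label{app:complexity}
The maps $F$ and $F^z$ send $[0,V]^S$ into itself, so $v^*$ and all the $v^\ell$ belong to this cube.

\paragraph{Constants for the $\ell_2$ setup.} Two points of a simplex are at squared distance at most $2$, which gives $\Theta_X=1$ and $\Theta_Y=A$. The identity $\|K[v]u\|_2=\lambda\|u\|_2\|v\|_2$ gives $L(v^\ell)\le\lambda V\sqrt S$. Hence $\Omega=4\lambda V\sqrt{AS}$.

\paragraph{Constants for the $\ell_1$ setup.} For $u,u'\in\Delta(d)$, let $w_i=u_i+1/d$ and $w'_i=u'_i+1/d$. Both $w$ and $w'$ have sum $2$. By the Cauchy-Schwarz inequality, every $\xi\in\R^d$ satisfies
\[
\|\xi\|_1^2\le\Big(\sum_iw_i\Big)\sum_i\frac{\xi_i^2}{w_i}=\xi^\top\nabla^2E_d(u)\,\xi .
\]
Thus $E_d$ is $1$-strongly convex for the $\ell_1$ norm. So is $\psi_Y$, because $(\sum_a\|\xi_a\|_1)^2\le A\sum_a\|\xi_a\|_1^2$. Since $w_i/w'_i\le d+1$, the Bregman divergence of $E_d$ is
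\[
2\sum_iw_i\log(w_i/w'_i)\le4\log(d+1),
\]
which gives $\Theta_X$ and $\Theta_Y$. The inequality $\|K[v]u\|_\infty\le\lambda\|u\|_1\|v\|_\infty$ gives $L(v^\ell)\le\lambda V$. Hence $\Omega=16\lambda VA\sqrt{\log(A+1)\log(S+1)}$.

\paragraph{Proof of Theorem~\ref{thm:complexity}.} For $T_\ell=\ell^q$, substitute these values of $\Omega$ into \eqref{eq:main}.

Now let $T_\ell=\lceil\rho^{\ell-1}\rceil$. The derivation of \eqref{eq:general} uses the epoch lengths only through \eqref{eq:lengths}. This condition holds with $M\le2/(1-\lambda\rho)$, because $\lceil ab\rceil\le\lceil a\rceil\lceil b\rceil$ for $a,b>0$, and $T_\ell\le2\rho^{\ell-1}$. Moreover $t_\ell\le2\rho^\ell/(\rho-1)\le2\rho T_\ell/(\rho-1)$. So for $p\ge1$,
\[
\sum_{\ell=1}^k\Big(\frac{t_\ell}{T}\Big)^p\le\sum_{\ell=1}^k\frac{t_\ell}{T}\le\frac{2\rho}{\rho-1}.
\]
Since $\lambda e_1\le\Omega$, the bound \eqref{eq:general} is $O(\Omega/T)$. \qed

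\paragraph{Unshifted entropy: no uniform rate.} Let $\psi_X(u)=\sum_au_a\log u_a$. Take $A=2$, with $c_{s1}=0$ and $c_{s2}=1$ in every state. Then $v^*=0$ and $G(z,v^*)=\max_sx_{s2}$. The gradients of the $x$-player have entries in $[0,V]$, so a step multiplies $x_{s1}/x_{s2}$ by at most $\exp(\tau V)$. Given $T$, start with $0<x^0_{s1}/x^0_{s2}\le\exp(-\tau VT)$. Then $x^t_{s2}\ge1/2$ for all $t\le T$, and so $G(\bar z^T,v^*)\ge1/2$.

\paragraph{Unshifted entropy: restarts.} Keep this $\psi_X$ and let $\psi_Y(y_s)=A\sum_{a,s'}y_{sas'}\log y_{sas'}$. Both functions are $1$-strongly convex by the same Cauchy-Schwarz argument. Let $p=0$, and start each epoch at the point $z^\circ$ that minimizes $\psi_X$ and $\psi_Y$ on the strategy sets. Discard the coordinates that vanish identically on $\PP_s$. Since $u\log u$ has slope $-\infty$ at $0$, the remaining coordinates of $z^\circ$ and of all iterates are positive. Hence every gradient used in Appendix~\ref{app:pda} exists. The optimality of $z^\circ$ gives
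\[
D_X(x_s,x_s^\circ)\le\psi_X(x_s)-\psi_X(x_s^\circ)\le\log A,\qquad D_Y(y_s,y_s^\circ)\le\psi_Y(y_s)-\psi_Y(y_s^\circ)\le A^2\log S .
\]
For constant weights, \eqref{eq:abel} needs the upper bound $H_t\le\Omega$ only at the starting index $t=m$. By \eqref{eq:cross}, it holds there with $\Theta_X=\log A$ and $\Theta_Y=A^2\log S$. In view of Remark~\ref{rem:restart}, the bound \eqref{eq:main} holds with these values for the restarted method. With the step sizes \eqref{eq:choice}, it is again $O\big(A\sqrt{\log(A)\log(S)}\;T^{-q/(q+1)}\big)$.

\end{document}
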